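# The Price of Information Asymmetry in Episodic Markov Decision Processes with Known Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much regret a team loses to information asymmetry in an episodic tabular Markov decision process (MDP) with known transitions and unknown rewards. The players have (A) hidden actions and a common reward, (B) visible actions and private reward samples, or (C) hidden actions and private reward samples. With horizon $H$, $S$ states, $K$ episodes and a fixed joint action space, Problems A and B have the centralized minimax regret $\tilde\Theta(H\sqrt{SK})$. We prove that in Problem C every protocol has worst-case regret $\Omega(H^{9/8}\sqrt{SK})$. This holds with two players, two actions each, shared randomness, and unrestricted signalling through the environment. A new protocol, `mBlock`, matches the bound up to logarithmic factors once $K$ is polynomially large. We also find the regret–communication tradeoff: with $b$ free bits, the penalty factor is $\max\{1,\min\{H^{1/8},\sqrt{SH/b}\}\}$.

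**Index Terms**—multi-player reinforcement learning, information asymmetry, minimax lower bounds, communication complexity, parallel repetition

## I. Introduction

Players who jointly control one system must learn which joint action is good, and they must also settle on the same one. If each sees only its own noisy rewards, they may reach different conclusions. Combining parts of two good joint actions can then produce a bad one.

Chang, Jafarnia-Jahromi and Jain [2] introduced three models of this difficulty for bandits, and Xu, Bi and Chang [1] carried them to episodic MDPs. For Problems A and B, [1] states regret bounds equal to that of centralized Q-learning, and concludes that asymmetry costs no extra factor. For Problem C it states a bound of order $T^{2/3}$, where $T=KH$. It asks for sharper bounds for Problem C, for matching lower bounds in each model, and for regret–communication tradeoffs.

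A lower bound specific to Problem C has to deal with signalling. Whenever a decision matters, it changes what the players observe, so it can also carry a message. Our starting point is that in an MDP such a message can be expensive. A deviation that slightly raises the chance of losing the rest of the episode costs a great deal and is hard to notice.

**Our Contributions.** Let $A$ be the number of joint actions. For known transitions and fixed $A$, we answer all three questions.

- Problem C has minimax regret $\Omega(H^{9/8}\sqrt{SK})$ (Theorem 3), while Problems A and B have regret $\tilde O(H\sqrt{SAK})$ (Theorem 1). To our knowledge, this is the first polynomial separation between these tabular models that holds for all protocols.
- `mBlock` has regret $\tilde O(H^{9/8}\sqrt{SAK})$ in Problem C on every MDP (Theorem 6). The exponent $9/8$ is therefore exact.
- Both bounds extend to every communication budget. Up to logarithmic factors, the first $SH^{3/4}$ bits do not help, and $SH$ bits remove the penalty.

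**Role of the transition kernel.** All players see the states, so their samples differ only in the rewards. An unknown kernel, as in [1], costs even a centralized learner $\Theta(\sqrt{H^3SAK})$ [4], [5]. We give the kernel to the players in order to isolate the cost of asymmetry. Our lower bound remains true for unknown kernels, but it does not separate the models there.

**Organization.** Section II defines the problem. Section III gives the benchmark and the lower bound, and Section IV gives the matching protocol. Section V states the lemmas. Sections VI–VIII contain comparisons, discussion and related work. Complete proofs are in the Appendix.

## II. Preliminaries

### A. Multi-Player Episodic MDP Model

There are $M\ge2$ players, $S\ge2$ states and $H\ge4$ steps per episode. Player $i$ has an action set $\mathcal A_i$ of size at least two, so $A=\prod_i|\mathcal A_i|\ge2^M$. The initial state $x_1$ is fixed.

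A *node* is a step–state pair $z=(h,x)$. A joint action $\mathbf a$ at $z$ draws the next state from a known distribution $\mathbb P_{z,\mathbf a}$; step $H$ leads to a fixed terminal state. Rewards lie in $[0,1]$ and have an unknown distribution with mean $r(z,\mathbf a)$. Given $(z,\mathbf a)$, they are independent of the past and of the next state.

### B. Value Functions and Regret

Write $pg$ for the mean of a function $g$ under a distribution $p$. The optimal values satisfy $V^*_{H+1}=0$ and
$$Q^*(z,\mathbf a)=r(z,\mathbf a)+\mathbb P_{z,\mathbf a}V^*_{h+1},\qquad V_h^*(x)=\max_{\mathbf a}Q^*(z,\mathbf a).$$
With the gaps $\Delta(z,\mathbf a)=V_h^*(x)-Q^*(z,\mathbf a)\ge0$, the expected regret telescopes to
$$R_T=KV_1^*(x_1)-\mathbb E\sum_{k,h}r(z_h^k,\mathbf a_h^k)=\mathbb E\sum_{k,h}\Delta(z_h^k,\mathbf a_h^k).\tag{1}$$

Put $\Gamma=SAH$ and $\iota=\log_2(\Gamma K)$, so that $M\le\iota$. The letters $c,C$ denote positive absolute constants. The symbols $\lesssim$, $\tilde O$ and $\tilde\Theta$ hide factors $C\iota^C$.

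### C. Information Asymmetry Models

Every player observes the states and its own actions. The protocol is agreed in advance and may depend on $\mathbb P$, on $K$, and on a shared random seed.

**Problem A.** All players receive the same reward sample. The actions of others are hidden.

**Problem B.** Each player receives its own independent reward sample. All actions are visible.

**Problem C.** Each player receives its own independent reward sample. The actions of others are hidden.

In Problem C *with budget $b$*, the players may also write at most $b$ bits in total on a public blackboard, at no cost. Who writes, and when, is determined by the seed, the states seen so far, and the earlier bits. Problem C itself is the case $b=0$.

We write $\mathfrak R_{\rm A}$, $\mathfrak R_{\rm B}$ and $\mathfrak R_{\rm C}(b)$ for $\sup_{\mathbb P}\inf_{\text{protocol}}\sup_{\text{rewards}}R_T$ in these models.

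## III. Main Results

### A. Problems A and B: The Benchmark

In Problem A every player can run the centralized algorithm. In Problem B one player can run it and announce its policies through its actions. The following benchmark uses standard arguments.

**Theorem 1.** *We have $\mathfrak R_{\rm A}\lesssim H\sqrt{SAK}$ and $\mathfrak R_{\rm B}\lesssim H\sqrt{SAK}+\Gamma^3$. If $K\ge8SA$, even a team that shares all its observations has minimax regret at least $cH\sqrt{SAK/M}\ge cH\sqrt{SK}$.*

### B. Problem C: The Lower Bound

**Definition 2 (Lane MDP).** Let $L=\lfloor H/4\rfloor$ and $0<\tau\le H^{-1/2}$. The states are $S-1$ *lanes* and an absorbing sink with reward $0$. Each of $\mathcal A_1,\mathcal A_2$ is mapped onto $\{-1,+1\}$, and only the resulting signs $a_1,a_2$ matter.

- Step 1 pays $0$ and moves to a uniformly random lane.
- The lane nodes at steps $2,\dots,L+1$ are *decision nodes*. Each has an unknown parameter $\theta_z\in[-\tau,\tau]$ and Bernoulli rewards with mean $\frac12+\frac14\theta_z(a_1+a_2)$.
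- From a decision node, the team falls into the sink with probability $\frac1H+\frac{\tau}{\sqrt H}\mathbb I[a_1\ne a_2]$. Otherwise it stays in its lane.
- At each step after $L+1$, a team in a lane stays there and earns $1$.

Define the penalty factor
$$\Pi(b)=\max\Big\{1,\ \min\big\{H^{1/8},\ \sqrt{SH/b}\,\big\}\Big\},\qquad \Pi(0)=H^{1/8}.$$

**Theorem 3.** *If $K\ge8S(H^{5/4}+A+\ln S)$, then for every $b\ge0$,*
$$\mathfrak R_{\rm C}(b)\ \ge\ c\,\Pi(b)\,H\sqrt{SK}.$$
*In particular, Problem C has minimax regret $\Omega(H^{9/8}\sqrt{SK})$.*

**Remark 4.** The theorem places no restriction on the protocol. The players may signal interactively through both rewards and transitions, and may code jointly over all nodes.

## IV. Problem C: A Matching Protocol

The protocol has to find a channel without knowing the rewards, and then use it sparingly. Let $\mathrm{Hel}(p,p')^2=\frac12\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$.

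**Definition 5 (Strength).** For a node $z$, put
$$\delta_z=\max_{\mathbf a,\mathbf a'}|r(z,\mathbf a)-r(z,\mathbf a')|,\qquad e_z=\max_{\mathbf a,\mathbf a'}\mathrm{Hel}(\mathbb P_{z,\mathbf a},\mathbb P_{z,\mathbf a'}).$$
Its *strength* is $w_z=\max\{\delta_z,e_z\}\le1$. Let $q_z$ be the largest probability with which a policy visits $z$, and let $\pi^z$ attain it. Put $W=\max_z\sqrt{q_z}\,w_z$.

The players know $e_z$, $q_z$ and $\pi^z$. They use two subroutines from Section V. `Test`$(z,u)$ either certifies $w_z<u$ or gives one player a broadcast channel at $z$. `Agree` turns nearby private vectors into a common vector with one short message. All ties are broken in a fixed common order.

### A. Algorithm: `mBlock`

**Algorithm 1: `mBlock`, with block size $m=\lceil H^{1/4}\rceil$**

1. *Global search.* For $u=1,\frac12,\frac14,\dots$ while $u\ge\Gamma^4/\sqrt K$, and for each $z$ with $\sqrt{q_z}\ge u$, run `Test`$(z,u/\sqrt{q_z})$, using $\pi^z$ to reach $z$. If a channel appears, stop searching and skip the later stages. Its sender then runs the learner of Lemma 12, pausing to broadcast each new policy, and everyone follows these policies.
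2. *Common values.* For each $(z,\mathbf a)$ with $q_z>0$, follow $\pi^z$ and play $\mathbf a$ at $z$ for $\Gamma^{58}$ episodes. Average the reward received at $z$, counting $0$ when $z$ is missed. Round down to a shared, uniformly shifted grid of mesh $\zeta=\Gamma^{-22}$. Divide by $q_z$ and clip to $[0,1]$ to obtain $\tilde r(z,\mathbf a)$; set $\tilde r=0$ where $q_z=0$. Let $\tilde V$ be the optimal value function for $\tilde r$. The *default action* $\mathbf a_z^0$ maximizes $\mathbb P_{z,\mathbf a}\tilde V_{h+1}$.
3. *Blocks.* Call $z$ *heavy* if $q_z\ge\Gamma^{-12}$. For $q=1,\frac12,\dots$, split the heavy nodes with $q_z\in(q/2,q]$ into blocks of $m$ nodes and at most one smaller block. Run Algorithm 2 on all blocks simultaneously. Play the default wherever nothing else is prescribed.

### B. Algorithm: The Block Routine

A block $\mathcal B$ of class $q$ controls the actions only at its own nodes. It works in *rounds* of $\lceil C\iota/q\rceil$ episodes. Within a round, the action at each of its nodes is held fixed, and only the first visit to each node is recorded. Put
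$$N=Kq,\qquad \epsilon=\sqrt{mA/N}.$$

**Algorithm 2: Routine for block $\mathcal B$**

1. *Local search.* For each level $u=1,\frac12,\dots$ while $u\ge\epsilon$, use the shared seed to draw $\lceil C\iota u/\epsilon\rceil$ uniform nodes of $\mathcal B$ with replacement. For $u'=1,\frac12,\dots,u$, run `Test`$(z,u')$ in parallel at the drawn nodes. End the whole search after the first $u'$ that yields a channel, and keep one channel. If no level yields one, play the defaults from then on.
2. *Elimination.* Give each node the desired set of all joint actions. For $\eta=1,\frac12,\dots$ while $\eta\ge\epsilon$:
   - Let $s=\eta/(C\sqrt\iota)$ and $n=\lceil C\iota m/s^2\rceil$. Cycle through the desired sets for $An$ rounds. Estimate each desired action's reward from its first $n$ samples.
   - Run `Agree` with scale $s$ over the channel, on the vector of all these estimates in the block. Call the result $\xi$.
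   - At each node, delete the actions whose score $\xi(z,\mathbf a)+\mathbb P_{z,\mathbf a}\tilde V_{h+1}$ is more than $2\eta$ below the best desired score.
3. *Commit.* Play the first remaining action at each node.

**Theorem 6.** *If $K\ge\Gamma^{65}$, then in Problem C, `mBlock` has regret $R_T\lesssim H^{9/8}\sqrt{SAK}$ on every MDP. More generally, for every $b\ge0$,*
$$\mathfrak R_{\rm C}(b)\ \lesssim\ \Pi(b/A)\,H\sqrt{SAK}.$$

**Remark 7.** For fixed $A$ and $K\ge\Gamma^{65}$, Theorems 3 and 6 give $\mathfrak R_{\rm C}(b)=\tilde\Theta(\Pi(b)H\sqrt{SK})$. If also $S$ is fixed and $K$ is polynomial in $H$, the ratio $\mathfrak R_{\rm C}(0)/\mathfrak R_{\rm A}$ equals $H^{1/8}$ up to powers of $\log H$.

## V. Auxiliary Results and Proof Sketches

### A. The Information Needed to Agree

Let $\kappa\ge2$, $N>0$ and $\tau=\kappa/\sqrt{2N}\le\frac12$, and let $z$ range over $d$ indices. Consider a law $\mathbf Q$ of $(\omega,\theta,X,Y)$ with three properties:

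- $\omega$ determines integers $0\le n_z\le2N$.
- Given $\omega$, the $\theta_z$ are independent and uniform on $[-\tau,\tau]$.
- Given $(\omega,\theta)$, the variables $X_{z,t},Y_{z,t}$ for $t\le n_z$ are independent signs with mean $\theta_z$.

**Lemma 8 (Cost of Agreement).** *Let $f_z=f_z(X,\omega)$ and $g_z=g_z(Y,\omega)$ take values in $[-1,1]$. For every law $\mathbf P$ and every $\lambda\in(0,1]$,*
$$2\,\mathbb E_{\mathbf P}\sum_z\theta_zf_z\le\kappa\tau\left(\frac{3\,\mathrm{KL}(\mathbf P\|\mathbf Q)+\mathbb E_{\mathbf P}\sum_z(f_z-g_z)^2}{\lambda}+10\lambda d\right).$$

Thus players who agree closely and track the signs of the $\theta_z$ must create about $d/\kappa^2$ nats of relative entropy. The next lemma, a form of the sampling protocol of Braverman and Rao [17], attains this order.

**Lemma 9 (`Agree`).** *Let $s,\rho>0$ and $\ell\ge1$. A sender holds a vector $\mathbf x$. Using the shared seed and one message of fixed length $O(\rho+\ell)$, it can draw $\xi\sim\mathcal N(\mathbf x,s^2I)$ so that each receiver holding $\mathbf y$ with $\|\mathbf x-\mathbf y\|_2^2\le\rho s^2$ recovers $\xi$ with probability at least $1-3e^{-\ell}$.*

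### B. Channels

A *fault* is a failure of a concentration bound, a decoding step, or a random search. We tune each such event to have probability at most $(\Gamma K)^{-C}$. There are polynomially many in $\Gamma K$, so we may assume that a fault occurs with probability at most $1/(H^2K)$. Since $\Delta\le H$, play after the first fault adds at most $1$ to (1). We therefore bound only episodes and rounds that begin before it.

**Lemma 10 (`Test`).** *For $u\in(0,1]$, there is a procedure using a predetermined number $\lesssim A/u^2$ of visits to $z$. Barring faults, all players reach the same one of two outcomes:*

- *no channel, in which case $w_z<u$;*
- *a channel, on which an identified sender can broadcast any bit in $\lesssim u^{-2}$ visits to $z$.*

**Lemma 11 (Weak Control).**

*(a) If $e=\mathrm{Hel}(p,p')$, then $|(p-p')g|\le\sqrt2\,e\,(\sqrt{pg^2}+\sqrt{p'g^2})$. If $g$ takes values in $[0,G]$, then also*
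$$|(p-p')g|\le\min\Big\{\sqrt2\,Ge,\ \ 2e\sqrt{2\,\mathrm{Var}_{p'}(g)}+2Ge^2\Big\}.$$

*(b) Every gap satisfies $\Delta(z,\mathbf a)\le3Hw_z$. Given the past, and whatever the players do, an episode has expected regret at most $\Gamma^2W$ and visits $z$ with probability in $[q_z-\Gamma W,\,q_z]$.*

### C. A Learner with Few Updates

**Lemma 12.** *There is a centralized learner with regret $\lesssim H\sqrt{SAK}$ that changes its deterministic policy $\lesssim\Gamma$ times. The update times depend only on the states and joint actions of its episodes.*

### D. Proof Sketch for Theorem 3

Compare the true process with one in which each player receives observations as though its partner had copied its action. In that process the players cannot influence each other's observations, so it has the form $\mathbf Q$.

Each step with $a_1\ne a_2$ adds $O(\tau^2)$ relative entropy and costs $\Omega(\tau\sqrt H)$ regret. By Lemma 8, the team either loses order $\tau$ per decision or pays for $d/\kappa^2$ nats. With $d\asymp SH$ decision nodes and $N\asymp K/S$ visits to each, the regret is at least of order
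$$d\sqrt N\,\min\{\kappa,\ \sqrt H/\kappa^3\}.$$
The two terms balance at $\kappa=H^{1/8}$. Appendix D gives the proof.

## VI. Comparison of Approaches

For fixed $A$ and $K\ge\Gamma^{65}$, the minimax rates are as follows, up to logarithmic factors.

| Setting | Minimax regret |
|---|---|
| Centralized, Problem A, or Problem B | $H\sqrt{SK}$ |
| Problem C, $0\le b\le SH^{3/4}$ | $H^{9/8}\sqrt{SK}$ |
| Problem C, $SH^{3/4}\le b\le SH$ | $H^{3/2}S\sqrt{K/b}$ |
| Problem C, $b\ge SH$ | $H\sqrt{SK}$ |

Problem A needs no messages. In Problem B a bit costs at most $H$ regret, however large $K$ is. In Problem C the cost of a bit can grow like $\sqrt K$, so communication enters the leading term.

This is why `mBlock` codes over blocks. It tolerates errors $\sqrt m$ times larger than the sampling noise, and in return a block of $m$ nodes needs only $\tilde O(A)$ bits.

## VII. Discussion

### A. Reduction to Centralized Learning

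The reduction used in [1] for Problem A preserves the centralized regret on every MDP. No reduction for Problem C can do so up to logarithmic factors. On the kernel of Definition 2, with $A=4$ and $K$ as in Theorem 3, it must lose a factor $H^{1/8}/(C\iota^C)$ against the learner of Lemma 12.

### B. When the Bounds Apply

The lower bound loses no logarithms and needs only about $H^{5/4}$ episodes per state when $A$ is fixed. The upper bound serves to identify the exponent. Its requirement on $K$ is not optimized, it uses the shared seed, and we do not claim computational efficiency. At $b=0$ the two bounds differ by a factor $\tilde O(\sqrt A)$, which we have not closed.

## VIII. Related Work

**Multi-Player Bandits.** The three models come from [2], and signalling by visible deviations appears in [3]. Recent work on Problem C uses dithered quantization [6] and studies top-$K$ identification [7]. Signalling through rewards is well established in collision models [8]–[10], and `Test` adapts that idea. Liu and Sellke [11] prove instance-dependent lower bounds in a collision model where signalling is excluded. Here signalling is allowed, and we bound its cost.

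**Episodic MDPs.** The closest work is [1], none of whose theorems is needed in our proofs. The centralized rate for unknown kernels is settled in [4], [5]. Lemma 12 uses the doubling rule of [12].

**Agreement and Communication.** Lemma 8 combines the relative-entropy approach to parallel repetition [13] with the integration by parts behind the van Trees inequality [14]. Van Trees arguments give communication lower bounds for estimation in [15]. The saving from blocks is the phenomenon behind Raz's counterexample to strong parallel repetition [16]. Lemma 9 implements [17] with the Poisson representation of [18]. Randomized rounding and high-dimensional agreement are standard in replicable learning [19], [20]. The local search follows Levin's work investment strategy [21].

## IX. Conclusion

With known transitions and a fixed joint action space, hiding either actions or reward samples costs at most logarithmic factors for large $K$. Hiding both costs a factor $H^{1/8}$, and removing that factor takes about $SH$ bits. The exact dependence on $A$ and the matching upper bound for small $K$ remain open.

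## Appendix A. Proof of Lemma 8

Write $I=\mathrm{KL}(\mathbf P\|\mathbf Q)$. We use the Donsker–Varadhan inequality
$$\mathbb E_{\mathbf P}F\le I+\ln\mathbb E_{\mathbf Q}e^F.\tag{2}$$
Define
$$\alpha_z=\frac{\tau^2-\theta_z^2}{\kappa\tau}\sum_{t\le n_z}\frac{X_{z,t}-\theta_z}{1-\theta_z^2},\qquad \beta_z=\alpha_z-\frac{2\theta_z}{\kappa\tau}.$$
Then
$$\frac{2\theta_zf_z}{\kappa\tau}=\alpha_zg_z-\beta_zf_z+\alpha_z(f_z-g_z).\tag{3}$$

*First term.* Under $\mathbf Q$, given $(\omega,\theta,Y)$, the $\alpha_z$ are independent and centered. They are $1$-subgaussian by Hoeffding's lemma, because $(\tau^2-\theta_z^2)/(1-\theta_z^2)\le\tau^2$ and $n_z\tau^2\le\kappa^2$. The $g_z$ are fixed under this conditioning. Hence $\mathbb E_{\mathbf Q}\exp(\lambda\sum_z\alpha_zg_z)\le e^{\lambda^2d/2}$, and (2) gives
$$\mathbb E_{\mathbf P}\sum_z\alpha_zg_z\le I/\lambda+\lambda d/2.$$

*Second term.* Under $\mathbf Q$, given $(\omega,X)$, the $f_z$ are fixed and the $\theta_z$ are independent. The density of $\theta_z$ on $[-\tau,\tau]$ is proportional to $p_z(\vartheta)=\prod_{t\le n_z}(1+\vartheta X_{z,t})$. Differentiation shows that
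$$\kappa\tau\,\beta_z\,p_z(\theta_z)=\frac{d}{d\vartheta}\big[(\tau^2-\vartheta^2)p_z(\vartheta)\big]\Big|_{\vartheta=\theta_z}.$$
The bracket vanishes at $\pm\tau$, so $\mathbb E_{\mathbf Q}[\beta_z\mid\omega,X]=0$.

Let $\Phi(y)=e^{|y|}-1-|y|$. Since $e^y\le1+y+\Phi(y)$ and $|f_z|\le1$,
$$\mathbb E_{\mathbf Q}\big[e^{-\lambda\sum_z\beta_zf_z}\mid\omega,X\big]\le\prod_z\big(1+\mathbb E_{\mathbf Q}[\Phi(\lambda\beta_z)\mid\omega,X_z]\big).$$
The factors are independent given $\omega$. Moreover $\Phi(\lambda y)\le\lambda^2e^{|y|}$ and $|\beta_z|\le|\alpha_z|+1$. Each factor therefore has mean at most $1+2e^{3/2}\lambda^2\le e^{9\lambda^2}$. By (2),
$$-\mathbb E_{\mathbf P}\sum_z\beta_zf_z\le I/\lambda+9\lambda d.$$

*Third term.* A $1$-subgaussian variable satisfies $\mathbb Ee^{\alpha^2/4}\le\sqrt2$, so (2) gives $\mathbb E_{\mathbf P}\sum_z\alpha_z^2/4\le I+d/2$. Using $\alpha y\le\lambda\alpha^2/4+y^2/\lambda$,
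$$\mathbb E_{\mathbf P}\sum_z\alpha_z(f_z-g_z)\le\lambda(I+d/2)+\frac1\lambda\mathbb E_{\mathbf P}\sum_z(f_z-g_z)^2.$$
Add the three bounds in (3), and use $\lambda\le1/\lambda$. ∎

## Appendix B. Proofs of Lemmas 9–12

*Proof of Lemma 9.* The seed supplies a unit-intensity Poisson process of points $(\xi,t)$, where $\xi$ is a vector and $t>0$. Each point has an independent uniform $j$-bit label. Let $\varphi_{\mathbf x}$ be the density of $\mathcal N(\mathbf x,s^2I)$. The sender selects the point minimizing $t/\varphi_{\mathbf x}(\xi)$ and sends its label.

By the mapping theorem, the points $(\xi,t/\varphi_{\mathbf x}(\xi))$ form a Poisson process with intensity $\varphi_{\mathbf x}(\xi)\,d\xi\,dt$. Thus the selected $\xi$ has density $\varphi_{\mathbf x}$, and its ratio exceeds $\ell$ with probability $e^{-\ell}$.

The variable $\ln(\varphi_{\mathbf x}(\xi)/\varphi_{\mathbf y}(\xi))$ is Gaussian with mean at most $\rho/2$ and variance at most $\rho$. Except with probability $e^{-\ell}$, it is at most $\rho/2+\sqrt{2\rho\ell}\le\rho+\ell$. Outside these two events, the selected point belongs to the receiver's list
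$$\{(\xi,t):t\le\Lambda\varphi_{\mathbf y}(\xi)\},\qquad\Lambda=\ell e^{\rho+\ell}.$$
The size of this list is Poisson with mean $\Lambda$. Two of its points share a label with probability at most $\Lambda^22^{-j}$, which is at most $e^{-\ell}$ for a suitable $j=O(\rho+\ell)$. Otherwise the label identifies $\xi$. ∎

*Proof of Lemma 10.* Call two joint actions *neighbors* if they differ in one player's coordinate. Any two joint actions are joined by at most $M$ neighbor steps.

Suppose $e_z\ge u$. By the triangle inequality, some known pair of neighbors has transition laws at Hellinger distance at least $u/M$. The player in whose coordinate they differ sends a bit by playing one of the two for $n$ visits. The likelihood-ratio test on the next states errs with probability at most $(1-u^2/M^2)^n$. So $n\lesssim u^{-2}$ suffices, and the test itself needs no visits.

Suppose $e_z<u$. Put $\gamma=u/(16M)$. Choose $n\lesssim u^{-2}$ so that, barring faults, each average of $n$ rewards is within $\gamma$ of its mean. The team plays every joint action $n$ times. Each player $i$ then privately selects, if possible, neighbors $\mathbf a,\mathbf a'$ that differ in coordinate $i$ and whose estimated rewards differ by at least $8\gamma$. Their true rewards differ by at least $6\gamma$.

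Next, for every $i$ and every action profile of the other players, the others hold that profile for two batches of $n$ visits. If it is the profile of player $i$'s selected pair, player $i$ plays $a_i$ in the first batch and $a_i'$ in the second. Otherwise it plays one action in both.

Each player's two batch averages differ by at least $4\gamma$ in the first case and by at most $2\gamma$ in the second. So everyone learns which players selected a pair, and at which profiles. The first such player is the sender. It transmits a bit at its profile by switching or not switching between two batches.

If $\delta_z\ge u$, some neighbors have true difference at least $16\gamma$ and estimated difference at least $14\gamma$, so a sender exists. The procedure uses at most $(M+1)An$ visits. ∎

*Proof of Lemma 11.* (a) Write $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and apply Cauchy–Schwarz. This proves the first bound. Applying it to $g-G/2$ gives $\sqrt2Ge$. For the last bound, replace $g$ by $g-p'g$ and use
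$$p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2.$$

(b) By (a), $\Delta(z,\mathbf a)\le\delta_z+\sqrt2He_z\le3Hw_z$. No behavior visits $z$ with probability above $q_z$. The regret of an episode is therefore at most $3H\sum_zq_zw_z\le3H^2SW\le\Gamma^2W$.

Now apply (1) for one episode to the reward that equals $1$ at $z$ and $0$ elsewhere. Its optimal value is $q_z$, and its value functions lie in $[0,1]$. By (a), its gaps at a node $z'$ are at most $\sqrt2e_{z'}$. So the visit probability falls short of $q_z$ by at most $\sqrt2\sum_{z'}q_{z'}e_{z'}\le\Gamma W$. ∎

*Proof of Lemma 12.* For a pair $(z,\mathbf a)$ with $n\ge1$ samples, let $n'$ be the largest power of two not exceeding $n$. Let $\bar r(z,\mathbf a)$ be the average of the first $n'$ samples plus $\sqrt{C\iota/n'}$, capped at $1$. Put $\bar r=1$ when $n=0$. The learner plays an optimal policy for $\bar r$. It updates only after a count reaches a power of two, hence $\lesssim\Gamma$ times.

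Barring faults, $0\le\bar r-r\lesssim(1+n)^{-1/2}$. By optimism, an episode's regret is at most the expected sum of $\bar r-r$ along its trajectory. Each pair occurs at most once per episode. In terms of the final counts, the total is $\lesssim\mathbb E\sum_{z,\mathbf a}\sqrt{n(z,\mathbf a)}\le\sqrt{\Gamma HK}=H\sqrt{SAK}$. ∎

## Appendix C. Proof of Theorem 1

In Problem A, all players run Lemma 12 on identical data. In Problem B, player 1 runs it and announces its policies through its actions, using one spare episode per bit. A policy takes $SH\lceil\log_2A\rceil$ bits. There are thus $\lesssim\Gamma^2$ bits, each costing at most $H$.

For the lower bound, let every transition before step $H$ be uniform over the states. At each node with $h\ge2$, choose a special joint action independently and uniformly. Rewards are Bernoulli, with mean $\frac12+\gamma$ for special actions and $\frac12$ otherwise, where $\gamma=\frac18\sqrt{SA/(MK)}$.

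Fix such a node. Condition on all states, which do not depend on the actions, and on the special actions elsewhere. By Chebyshev's inequality, its visit count $n$ lies in $[K/(2S),2K/S]$ with probability at least $7/8$. Assume that it does.

Let $n_{\mathbf a}$ count the plays of $\mathbf a$ at this node. Write $\mathbb E_{\mathbf a}$ for expectation when $\mathbf a$ is special there, and $\mathbb E_0$ when no action is. The relative entropy of the second process with respect to the first is at most $4M\gamma^2\mathbb E_0n_{\mathbf a}$. Pinsker's and Jensen's inequalities give
$$\frac1A\sum_{\mathbf a}\mathbb E_{\mathbf a}n_{\mathbf a}\le\frac nA+n\gamma\sqrt{2Mn/A}\le\frac n2.$$
The node therefore contributes at least $\gamma n/2$ to (1). Summing over the $(H-1)S$ nodes proves the bound. ∎

## Appendix D. Proof of Theorem 3

*Parameters.* There are $d=L(S-1)\ge SH/16$ decision nodes. Put $N=K/(S-1)$ and
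$$\kappa=\min\Big\{2H^{1/8},\ \sqrt{d/(10^5b)}\Big\},\qquad\tau=\kappa/\sqrt{2N}.$$
If $\kappa<2$, then $\Pi(b)\le C$ and Theorem 1 suffices. So assume $\kappa\ge2$, which gives $\kappa\ge c\,\Pi(b)$. The hypothesis on $K$ ensures $\tau\le H^{-1/2}\le\frac12$.

Take the lane MDP with independent uniform $\theta_z\in[-\tau,\tau]$, and fix a protocol. Draw the lanes of all $K$ episodes in advance. By a Chernoff bound, some lane is drawn more than $2N$ times with probability at most $Se^{-N/3}\le\frac12$. Condition on any lane sequence for which this does not happen. Let $R$ be the conditional expectation of the sum of gaps, averaged over $\theta$. It suffices to prove $R\ge c\kappa d\sqrt N$, since $d\sqrt N\ge cH\sqrt{SK}$.

*Step 1: two sources of regret.* After a decision node, a team that remains in its lane and always plays $a_1=a_2$ avoids the sink with probability at least $1-L/H\ge\frac34$. It then earns $H-L-1\ge H/2$. Staying in the lane is thus worth at least $3H/8$. The optimal action has $a_1=a_2=\operatorname{sign}\theta_z$, so
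$$\Delta(z,\mathbf a)\ge\tfrac14(|\theta_z|-\theta_za_1)+\tfrac38\tau\sqrt H\;\mathbb I[a_1\ne a_2].\tag{4}$$
Both terms are nonnegative.

Let $n_z\le2N$ count the visits to $z$. Let $f_z$ and $g_z$ be the sums of $a_1$ and of $a_2$ over those visits, each divided by $2N$. Let $Z$ count all visits to decision nodes with $a_1\ne a_2$, and put $J=\tau^2\mathbb EZ$.

Each fall has probability at most $2/H$. Whatever $\theta$ and the actions are, an episode reaches any given decision node of its lane with probability at least $\frac12$. Hence $\mathbb E\sum_zn_z|\theta_z|\ge LK\tau/4=dN\tau/4$. By (4),
$$R\ge\frac N4\Big(\frac{d\tau}4-2\,\mathbb E\sum_z\theta_zf_z\Big)\qquad\text{and}\qquad R\ge\frac{3\sqrt H}{8\tau}J.\tag{5}$$
Also $|f_z-g_z|\le2$ and $\sum_z|f_z-g_z|\le Z/N$, so
$$\mathbb E\sum_z(f_z-g_z)^2\le2\,\mathbb EZ/N=4J/\kappa^2\le J.\tag{6}$$

*Step 2: the reference process.* At the $t$-th visit to $z$, let $r^1,r^2\in\{0,1\}$ be the rewards of players 1 and 2. Set
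$$X_{z,t}=a_1(2r^1-1),\qquad Y_{z,t}=a_2(2r^2-1).$$
Let $\omega$ consist of the seed, any private coins, all states, and the blackboard. Player 1's actions and rewards can be reconstructed in time order from $(X,\omega)$, and player 2's from $(Y,\omega)$. Thus $f_z=f_z(X,\omega)$ and $g_z=g_z(Y,\omega)$. Let $\mathbf P$ be the true law of $(\omega,\theta,X,Y)$.

Define $\mathbf Q$ by using the same prior, lanes and action rules, with three changes:

- At a decision node, the reward of player $i\in\{1,2\}$ has mean $\frac12(1+\theta_za_i)$.
- The probability of falling from a decision node is always $1/H$.
- Each blackboard bit is replaced by an independent fair bit.

The rules are extended arbitrarily to new histories, respecting the budget. Under $\mathbf Q$, all of $\omega$ can be generated first, without reference to $\theta$ or the rewards. Given $(\omega,\theta)$ and all earlier signs, each new sign at $z$ has mean $\theta_z$. So $\mathbf Q$ has the form required by Lemma 8.

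*Step 3: relative entropy.* Apply the chain rule in time order. A blackboard bit contributes at most $\ln2$, whoever writes it. An environment step contributes nothing unless it is at a decision node with $a_1\ne a_2$.

At such a step, both signs are fair under $\mathbf P$. Together they contribute $-\ln(1-\theta_z^2)\le\frac43\tau^2$. The transition contributes at most its $\chi^2$-divergence,
$$\frac{\tau^2/H}{\frac1H(1-\frac1H)}\le\tfrac43\tau^2.$$
Therefore
$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le3J+b.\tag{7}$$

*Step 4: conclusion.* Insert (6) and (7) into Lemma 8 with $\lambda=1/(160\kappa)$:
$$2\,\mathbb E\sum_z\theta_zf_z\le\tau\Big(160\kappa^2(10J+3b)+\frac d{16}\Big).$$
Our choice of $\kappa$ gives $b\le d/(10^5\kappa^2)$.

If also $J\le d/(10^5\kappa^2)$, the right side is at most $d\tau/8$. The first bound in (5) then gives $R\ge dN\tau/32\ge c\kappa d\sqrt N$.

Otherwise, the second bound in (5) gives $R\ge c\,d\sqrt{HN}/\kappa^3$. Since $\kappa^4\le16\sqrt H$, this is again at least $c\kappa d\sqrt N$. ∎

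## Appendix E. Proof of Theorem 6

*Step 1: global search.* If level $u$ yields no channel, then $W<u$. For tested nodes this is Lemma 10, and untested nodes have $\sqrt{q_z}<u$. Hence $W\le2u$ whenever level $u$ is reached. By Lemma 11, any episode then costs at most $2\Gamma^2u$.

A test at $z$ needs $\lesssim Aq_z/u^2$ visits, and so $\lesssim A/u^2$ episodes in expectation. Level $u$ therefore costs $\lesssim\Gamma^3/u\le\sqrt K$. There are $O(\iota)$ levels.

If a channel is found at level $u$, a bit takes $\lesssim u^{-2}$ episodes in expectation. The policies of Lemma 12 take $\lesssim\Gamma^2$ bits, which cost $\lesssim\Gamma^4/u\le\sqrt K$. Only episodes that follow a broadcast policy are given to the learner, so all players know its update times. The regret on this branch is $\lesssim H\sqrt{SAK}$.

If no channel is found and there is no fault, then
$$W\le2\Gamma^4/\sqrt K.\tag{8}$$
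This is a property of the MDP alone, and we assume it from now on. Every episode then costs at most $2\Gamma^6/\sqrt K$, whatever the players do.

*Step 2: consequences of (8).* A node that is not heavy has $q_zw_z\le\Gamma^{-6}W$. All such nodes together contribute at most $K\cdot3H^2S\,\Gamma^{-6}W\le2\sqrt K$ to (1).

Let $z$ be heavy. Since $K\ge\Gamma^{65}$, we have $\Gamma W\le q_z/2$ and $w_z\le\Gamma^6W\le1/(3H)$. By Lemma 11, every episode visits $z$ with conditional probability in $[q_z/2,q_z]$, and all gaps at $z$ are at most $1$.

Fix an optimal policy. Let $v_z$ be the variance of $V^*_{h+1}$ under its action at $z$, and put $\sigma_z=1+\sqrt{v_z}$. Lemma 11(a) gives
$$\Delta(z,\mathbf a)\le\delta_z+2e_z\sqrt{2v_z}+2He_z^2\le3\sigma_zw_z.\tag{9}$$
By the law of total variance, the expected sum of the $v_z$ along an optimal trajectory is at most $H^2$. The optimal policy also visits each heavy $z$ with probability at least $q_z/2$. Hence
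$$\sum_{z\text{ heavy}}q_z\le2H,\qquad\sum_{z\text{ heavy}}q_z\sigma_z^2\le8H^2.\tag{10}$$

*Step 3: common values.* Stage 2 lasts at most $\Gamma^{59}$ episodes and costs at most $2\Gamma^{65}/\sqrt K\le2\sqrt K$.

Each average $\hat y$ has mean $y=q_zr(z,\mathbf a)$. The shifted grid separates $\hat y$ from $y$ with probability at most $\mathbb E|\hat y-y|/\zeta\le\Gamma^{-7}$. Except with probability $M\Gamma^{-6}$, all players therefore obtain the same $\tilde r$, with $q_z|\tilde r-r|\le\zeta$ at every pair. The exceptional event adds at most $M\Gamma^{-6}\cdot2\Gamma^6\sqrt K\lesssim\sqrt K$ to the regret. Assume that it does not occur.

Fix a heavy $z=(h,x)$ and put $g=\tilde V_{h+1}-V^*_{h+1}$. Pointwise, $|g|$ is at most the optimal value for the reward $|\tilde r-r|$. Consider the policy that follows $\pi^z$, plays $\mathbf a$ at step $h$, and then maximizes this reward. Like every policy, it collects at most $SH\zeta$ of this reward in expectation. So $q_z\mathbb P_{z,\mathbf a}|g|\le SH\zeta$, and
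$$\mathbb P_{z,\mathbf a}g^2\le SH^2\zeta\,\Gamma^{12}\le\Gamma^{-8}/16.$$
Lemma 11(a) and (8) now give, for all $\mathbf a,\mathbf a'$,
$$|(\mathbb P_{z,\mathbf a}-\mathbb P_{z,\mathbf a'})g|\le\frac{e_z}{\sqrt2\,\Gamma^4}\le\sqrt{\frac2{Kq_z}}\le\epsilon,\tag{11}$$
where $\epsilon$ is the parameter of the block containing $z$.

Thus gaps computed from $\tilde Q(z,\mathbf a)=r(z,\mathbf a)+\mathbb P_{z,\mathbf a}\tilde V_{h+1}$ are within $\epsilon$ of the true gaps. In particular,
$$\Delta(z,\mathbf a_z^0)\le w_z+\epsilon.\tag{12}$$

*Step 4: accounting for a block.* Fix a block $\mathcal B$, and let $\bar\sigma$ be the average of $\sigma_z$ over it. We have $K^{-1/2}\le\epsilon\le1$, so each loop of Algorithm 2 has $O(\iota)$ iterations.

A round misses a given node with probability at most $e^{-C\iota/4}$; we count this as a fault. It visits each node $O(\iota)$ times in expectation. Define the *cost* of a round as $\sum_{z\in\mathcal B}\Delta(z,\mathbf a_z)$, where $\mathbf a_z$ is the action fixed at its start. The regret at the block's nodes is then $\lesssim$ the expected total cost. At most $N$ rounds begin.

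Make the draws of all levels in advance, and put
$$\Psi=\sum_u\ \sum_{z\text{ drawn at level }u}\frac{\sigma_z}u.$$
Level $u$ has $\lesssim u/\epsilon$ uniform draws, so $\mathbb E\Psi\lesssim\bar\sigma/\epsilon$.

*Step 5: local search.* If more than a fraction $\epsilon/u$ of the block has $w_z\ge u$, then level $u$ misses all such nodes with probability at most $e^{-C\iota}$. We count this as a fault. So after a level $u$ with no channel, that fraction is at most $\epsilon/u$. Whenever level $u$ is reached, summing over the earlier levels $t$ gives
$$\frac1{|\mathcal B|}\sum_{z\in\mathcal B}w_z\le2u+\sum_{t\ge2u}2t\cdot\frac\epsilon t\lesssim u.$$
By (12), the defaults then cost $\lesssim|\mathcal B|u$ per round.

Level $u$ lasts $\lesssim A/u^2$ rounds, so its defaults cost $\lesssim|\mathcal B|A/\epsilon$. A node tested at scale $u'$ has $w_z\le2u'$, because either $u'=1$ or its previous test gave no channel. By (9), its tests at level $u$ cost
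$$\lesssim\sum_{u'\ge u}\frac A{u'^2}\,\sigma_zu'\lesssim\frac{A\sigma_z}u.$$
The whole search therefore costs $\lesssim A\Psi+|\mathcal B|A/\epsilon$.

If it finds no channel, it has reached a level below $2\epsilon$. All remaining rounds then cost $\lesssim|\mathcal B|N\epsilon$ in total.

*Step 6: elimination.* Suppose a channel is found at node $z$, at scale $u'$ within level $u\le u'$. One bit takes $\lesssim u'^{-2}$ rounds, during which the other nodes play their defaults. Its cost is
$$\lesssim\frac{\sigma_zu'+|\mathcal B|u}{u'^2}\le\Psi+\frac{|\mathcal B|}\epsilon.$$

In phase $\eta$, Hoeffding's inequality puts every player's estimates within $s/\sqrt m$ of the true means, barring faults. There are at most $mA$ coordinates. Any two players' vectors are thus at squared distance at most $4As^2$. Lemma 9 applies with $\rho=4A$ and $\ell=C\iota$, and uses $O(A+\iota)$ bits. Over all phases, communication costs $\lesssim A\Psi+|\mathcal B|A/\epsilon$.

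By the choice of $s$ and a Gaussian tail bound, every coordinate of $\xi$ is within $\eta$ of the true mean, barring faults. A maximizer of $\tilde Q(z,\cdot)$ is therefore never deleted, and every survivor is within $4\eta$ of it. By (11), survivors have $\Delta\le4\eta+\epsilon\le5\eta$.

It follows that all actions sampled in phase $\eta$ have gap at most $10\eta$. For the first phase this holds because all gaps at heavy nodes are at most $1$. Sampling costs
$$\lesssim\sum_\eta|\mathcal B|\,\frac{Am}{\eta^2}\,\eta\lesssim\frac{|\mathcal B|Am}\epsilon.$$
The last phase has $\eta<2\epsilon$, so committing costs $\lesssim|\mathcal B|N\epsilon$. These bounds remain valid if the $K$ episodes end partway through the routine.

Substituting $\epsilon=\sqrt{mA/N}$, the block's regret is
$$\lesssim|\mathcal B|\sqrt{mAN}+\bar\sigma\sqrt{AN/m}.\tag{13}$$

*Step 7: summation.* Every node of a block has $N\le2Kq_z$. Cauchy–Schwarz and (10) give
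$$\sum_{z\text{ heavy}}\sqrt{q_z}\le H\sqrt{2S},\qquad\sum_{z\text{ heavy}}\sqrt{q_z}\,\sigma_z\le\sqrt{8SH^3}.$$
The first terms of (13) therefore sum to $O(\sqrt m\,H\sqrt{SAK})$. Over full blocks, the second terms sum to $O(m^{-3/2}H^{3/2}\sqrt{SAK})$. There are $O(\iota)$ smaller blocks. Since (10) gives $\sqrt{q_z}\sigma_z\le3H$, each has second term $O(H\sqrt{AK})$. Altogether,
$$R_T\lesssim\Big(\sqrt m+\frac{\sqrt H}{m^{3/2}}\Big)H\sqrt{SAK}.$$
For $m=\lceil H^{1/4}\rceil$, this is $\lesssim H^{9/8}\sqrt{SAK}$.

*Step 8: a positive budget.* For a block size $m\le H^{1/4}$, omit the local search and let player 1 write the messages of `Agree` on the blackboard. Steps 1–4 and 6 then give regret $\lesssim\sqrt m\,H\sqrt{SAK}$.

There are at most $SH/m+O(\iota)$ blocks, so the messages total at most $C\iota^C\Gamma/m$ bits. Tests, phases and messages have predetermined lengths. The writing times on the branch with no global channel therefore depend only on the states. Player 1 writes at those times on every branch, using dummy bits if necessary, so the schedule is public.

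Let $m_b=\lceil C\iota^C\Gamma/b\rceil$. Use this variant with $m=m_b$ if $m_b\le H^{1/4}$, and use `mBlock` otherwise. The budget is respected, and
$$R_T\lesssim\min\{\sqrt{m_b},H^{1/8}\}\,H\sqrt{SAK}\lesssim\Pi(b/A)\,H\sqrt{SAK}.\qquad∎$$
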